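# Competition monotone Fisher markets: Algorithms and structural properties

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fisher market is *competition monotone* if its equilibrium utilities are unique for every distribution of money and no buyer gains when another gets richer. Jain and Vazirani proposed this property as a counterpart of weak gross substitutability. We show that, for concave non-satiated utilities, it leads to efficient algorithms. If the utilities are piecewise linear, every competition monotone market with rational data has a rational equilibrium, and we find one exactly in polynomial time. If they are smooth, with the nonzero marginal utilities bounded above and below, we get within $\epsilon$ of an equilibrium for $\epsilon$-perturbed budgets in time polynomial in $\log(1/\epsilon)$. We assume neither homogeneity, separability nor substitutability, and aggregate demand may violate the weak axiom of revealed preference. The algorithm is an ascending auction on utilities. We also characterize the piecewise-linear competition monotone markets. In particular, each is an Eisenberg–Gale market after a monotone rescaling of utilities.

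*Keywords:* Fisher market model; Competition monotonicity; Ascending auction; Nash bargaining; Eisenberg–Gale market; Rational equilibrium

## 1. Introduction

The algorithmic theory of market equilibria has a strong negative result and a short list of positive ones. Computing an equilibrium of a Fisher market is PPAD-hard already for separable piecewise-linear concave utilities (Chen and Teng, 2009; Vazirani and Yannakakis, 2011). When the numbers of buyers and goods are unrestricted, most polynomial time algorithms need one of two hypotheses (see Garg et al., 2025, for a recent account). One is homogeneity of utilities, which yields a convex program (Eisenberg and Gale, 1959; Eisenberg, 1961). The other is weak gross substitutability (Codenotti et al., 2005; Bei et al., 2019).

The two hypotheses have a common consequence. Let $Z(p)$ be the excess demand at prices $p$, normalized so that the supply is worth the total money. Then some equilibrium price vector $p^*$ satisfies

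$$p^*\cdot Z(p)\ge 0\quad\text{for all }p. \tag{1}$$

This is a form of the weak axiom of revealed preference; for gross substitutes it goes back to Arrow et al. (1959). It provides a cutting plane at every wrong price vector. Under the name of the Minty condition, it is also the hypothesis of the recent polynomial time algorithm of Anagnostides et al. (2025) for variational inequalities.

Jain and Vazirani (2010) studied markets in which goods are abstracted away, and asked what should take the place of gross substitutability there. They proposed *competition monotonicity*: when one buyer gets more money, no other buyer's equilibrium utility rises. They derived it from gross substitutability (their argument uses that demand grows with money), and proved it for their submodular utility allocation (SUA) markets. These include single-source flow markets, where goods are complements. Chakrabarty and Devanur (2009) showed that it characterizes SUA markets among uniform utility allocation markets.

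In these works the property is studied in markets that are tractable for another reason. Gross substitutability, however, is itself a reason for tractability. Is competition monotonicity one too? It compares only equilibria, and makes no statement about demand at other prices, so it is not apparent how an algorithm could use it. We show that the answer is yes.

### 1.1. Algorithmic contributions

Throughout, utilities are concave, nondecreasing and non-satiated in the sense of Section 2. Competition monotonicity is a promise about all money vectors, and it includes uniqueness of equilibrium utilities. Under this promise we prove the following.

- If the utilities are piecewise linear, each given by a linear program, an exact equilibrium can be computed in polynomial time (Theorem 9).
- Suppose the utilities have $L$-Lipschitz gradients, and each marginal utility is identically zero or lies in $[1/L,L]$ on feasible bundles. Then we can approximate, to within $\epsilon$, the equilibrium utilities and prices for a money vector within a factor $1+\epsilon$ of the given one. The time is polynomial in the size of the market, $\log L$ and $\log(1/\epsilon)$ (Theorem 12).

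Both results come from one auction, which applies whenever the rates at which utility can be traded between buyers are bounded (Theorem 6). Both cover markets in which every equilibrium violates (1) (Example 15).

The auction keeps for each buyer a *guarantee*, which is a lower bound on her equilibrium utility. In each round it finds the Nash bargaining solution with the guarantees as disagreement point. This solution is an exact equilibrium, but for the wrong money vector, and that vector can be read off the supporting prices. By competition monotonicity, the buyer who spends the smallest fraction of her true money will do at least as well in the true equilibrium. So her guarantee can be raised. This alone might keep raising the same guarantee by negligible amounts. We therefore prove a bound for every position in the ranking (Lemma 2), and use it to make substantial progress in each round.

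Searching among Pareto optima for one with the right expenditures is the approach of Negishi (1960). Our offers are those of Nash (1950) and Raiffa (1953). For Eisenberg–Gale markets with two buyers, Chakrabarty et al. (2010) search the Pareto frontier by bisection. Comparing two vectors through their coordinatewise maximum and minimum is a standard device for gross substitutes maps; see Galichon et al. (2022), whose inverse isotonicity theorem is a qualitative relative of Lemma 2.

### 1.2. Structural contributions

Jain and Vazirani also asked which markets have rational equilibria, and gave irrational examples with three buyers. We show that among piecewise-linear markets, competition monotonicity implies rationality (Theorem 8).

It also implies membership in their class of *Eisenberg–Gale markets*, in which equilibria are obtained by maximizing $\sum_i m_i\log f_i(u_i)$ for fixed increasing functions $f_i$. This is unexpected, since no homogeneity is assumed. Theorem 13 gives a full characterization of the piecewise-linear competition monotone markets. For smooth utilities the implication fails (Example 16).

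## 2. Fisher's model and competition monotonicity

There are $n\ge2$ buyers and $k$ divisible goods, each in unit supply. Write $\mathbf 1$ for the supply vector. Buyer $i$ has a continuous, concave, nondecreasing utility function $U_i:\mathbf R^k_+\to\mathbf R_+$ with $U_i(0)=0$, scaled so that $0<U_i(\mathbf 1)\le1$. We assume *non-satiation* in the following form:

$$U_i(ty)>U_i(y)\quad\text{whenever } t>1\text{ and }U_i(y)>0.$$

Strictly increasing utilities satisfy this, as do homogeneous ones, such as Leontief utilities and maximum flow values.

An *allocation* consists of bundles $x_i\ge0$ with $\sum_i x_i\le\mathbf 1$. A *money vector* is a vector $m\in\mathbf R^n$ with $m>0$; strict inequalities between vectors hold in every coordinate. An *equilibrium for $m$* is an allocation together with prices $p\ge0$, such that every good with a positive price is sold out and each $x_i$ maximizes $U_i$ subject to $p\cdot x_i\le m_i$.

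An equilibrium exists by the theorem of Arrow and Debreu (1954), applied with buyer $i$ owning the share $m_i/\sum_j m_j$ of every good. By non-satiation all money is spent. Buyer $i$ can afford her share, so her equilibrium utility is at least $U_i(\mathbf 1)\,m_i/\sum_j m_j$.

The market is *competition monotone* if all equilibria for $m$ have the same utility vector $u(m)$, and $u_j(m)$ is nonincreasing in $m_i$ for all $j\ne i$. Since $u(tm)=u(m)$ for $t>0$, this gives

$$u_j(m')\le u_j(m)\quad\text{whenever }\ m'_j/m_j\le m'_i/m_i\ \text{ for all } i. \tag{2}$$

If money vectors converge to $m>0$, their equilibria are bounded, and every limit point is an equilibrium for $m$. Hence uniqueness makes $u(\cdot)$ continuous.

Let $P$ be the set of $u\in\mathbf R^n_+$ such that some allocation has $U_i(x_i)\ge u_i$ for all $i$. It is a compact, convex, down-closed subset of $[0,1]^n$. Let $D$ be the cone of triples $(\lambda,\sigma,p)$ with $\lambda\ge0$, $p\ge0$ and

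$$\sigma_i\ge\lambda_iU_i(y)-p\cdot y\quad\text{for all } i\text{ and all }y\ge0.$$

Taking $y=0$ shows that $\sigma\ge0$. For a triple in $D$, and an allocation $x$ witnessing $u\in P$,

$$\lambda\cdot u\le\sum_i\lambda_iU_i(x_i)\le\sum_i(\sigma_i+p\cdot x_i)\le\sum_i\sigma_i+p\cdot\mathbf 1. \tag{3}$$

The triple *supports* $u$ if $\lambda>0$ and the two ends of (3) are equal. In that case it supports exactly the maximizers of $\lambda\cdot u$ over $P$. The next lemma is the form of the two welfare theorems that we need.

**Lemma 1.**

(a) *Let $(\lambda,\sigma,p)$ support $u$, and let $x$ witness $u\in P$. Then $U_i(x_i)=u_i$ and $p\cdot x_i=\lambda_iu_i-\sigma_i$. This amount is positive if $u_i>0$. If $u>0$, then $(x,p)$ is an equilibrium for the money vector $(\lambda_iu_i-\sigma_i)_i$.*

(b) *Every equilibrium arises in this way.*

(c) *Every $\lambda>0$ extends to a triple supporting the maximizers of $\lambda\cdot u$ over $P$.*

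**Proof.** (a) All inequalities in (3) are tight. So $U_i(x_i)=u_i$, goods with positive prices are sold out, and $x_i$ maximizes $\lambda_iU_i(y)-p\cdot y$, with value $\sigma_i$. In particular, no bundle of at most the same cost is better than $x_i$. If $u_i>0$, the cost is positive, since otherwise $2x_i$ would be such a bundle.

(b) Since $m_i>0$, buyer $i$'s budget constraint has a Lagrange multiplier, which is positive by non-satiation. Let $\lambda_i$ be its reciprocal, and put $\sigma_i=\lambda_iU_i(x_i)-m_i$. The triple lies in $D$, and (3) is tight because $p\cdot\mathbf 1=\sum_im_i$.

(c) Let $p$ be Lagrange multipliers of the supply constraints in the maximization of $\sum_i\lambda_iU_i(x_i)$. Put $\sigma_i=\max_{y\ge0}(\lambda_iU_i(y)-p\cdot y)$. ∎

An integer $K\ge1$ is a *trade-off bound* if every equilibrium utility vector maximizes over $P$ some linear function with all coefficients in $[1,K]$. This is a uniform version of proper efficiency (Geoffrion, 1968). Only $\log K$ will enter the running time.

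## 3. Comparing two equilibria

Suppose we want the equilibrium for $m$ and hold the equilibrium for $b$. Rank the buyers by $b_i/m_i$. The next lemma says that a buyer can be ahead of her target only to the extent that lower-ranked buyers are behind theirs. We write $t^+=\max(t,0)$.

**Lemma 2.** *In a competition monotone market with trade-off bound $K$, let $u^*=u(m)$ and $u=u(b)$. For a buyer $j$, let $E_j=\{i: b_i/m_i<b_j/m_j\}$. Then*

$$u_j-u^*_j\le K\sum_{i\in E_j}(u^*_i-u_i)^+.$$

**Proof.** Scale $b$ so that $b_j=m_j$. Let $c$ be the coordinatewise maximum of $b$ and $m$, and let $w=u(c)$. For $i\in E_j\cup\{j\}$ we have $c_i=m_i$, so (2) gives $w_i\le u^*_i$. For $i\notin E_j$ we have $c_i=b_i$, so (2) gives $w_i\le u_i$.

Choose $\lambda\in[1,K]^n$ such that $w$ maximizes $\lambda\cdot v$ over $v\in P$. Then

$$0\le\lambda\cdot(w-u)\le\lambda_j(u^*_j-u_j)+K\sum_{i\in E_j}(u^*_i-u_i)^+.$$

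Since $\lambda_j\ge1$, the claim follows. ∎

The equilibrium for $c$ appears only in the proof. The algorithm never computes it.

## 4. Algorithm for competition monotone markets

Let $d\ge0$ be the vector of guarantees, and suppose that some point of $P$ is strictly larger than $d$. An *offer at $d$* is a vector $u>d$ that is an equilibrium utility vector for some money vector and satisfies

$$v-d\le n(u-d)\quad\text{for all } v\in P\text{ with }v\ge d. \tag{4}$$

**Lemma 3.** *The maximizer of $\sum_i\log(u_i-d_i)$ over $\{u\in P:u>d\}$ is an offer at $d$. It is supported by a triple with $\lambda_i=1/(u_i-d_i)$.*

**Proof.** By first-order optimality, $\lambda\cdot v\le\lambda\cdot u$ for all $v\in P$. So $u$ is an equilibrium vector by Lemma 1. The same inequality reads $\sum_i(v_i-d_i)/(u_i-d_i)\le n$. When $v\ge d$ all terms are nonnegative, which gives (4). ∎

Each round makes an offer and ranks the buyers by the fraction of their money that it costs them. It then picks the highest-ranked buyer whose gain over her guarantee is much larger than the combined gains of those below her, and raises her guarantee. Let $\delta\in(0,1)$ be the desired accuracy.

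**Algorithm 4** *(Ascending utility auction).* Set $d\leftarrow0$ and repeat:

1. Take an offer $u$ at $d$, and a money vector $b$ with $u=u(b)$.
2. For each $i$ choose a power of two $\rho_i$ with $\rho_i\le u_i-d_i\le4\rho_i$. If $4n\rho_i\le\delta$ for all $i$, output $u$ and halt.
3. Order the buyers by increasing $b_i/m_i$. Let $S_j$ be the sum of $\rho_i$ over the buyers before $j$.
4. Let $j$ be the last buyer with $\rho_j\ge16nKS_j$. Set $d_j\leftarrow d_j+\rho_j/4$.

The first buyer in the order always qualifies in Step 4. For use in Section 7 we analyze the algorithm with some freedom in Step 3. Put

$$\theta=\frac{\delta}{2(17nK)^n}.$$

Given the current offer $u$, call an ordering *safe* for a target $u^*$ if

$$u_j-u^*_j\le\theta+K\sum_{i\text{ before }j}(u^*_i-u_i)^+\quad\text{for all } j. \tag{5}$$

**Lemma 5.** *Let $u^*\in P$ be positive, and suppose that every ordering used in Step 3 is safe for $u^*$. Then $u^*_i-d_i\ge\min(\theta,u^*_i)$ throughout. The algorithm halts after at most $16n^2\ln(1/\theta)$ updates, and its output satisfies $\|u-u^*\|_\infty\le\delta$.*

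**Proof.** The invariant holds at the start. Assume it at the beginning of a round. Then an offer exists, and (4) gives $u^*_i-d_i\le4n\rho_i$ for all $i$. If the algorithm halts, both $u_i$ and $u^*_i$ lie in $[d_i,d_i+\delta]$, as required.

Otherwise, let $j$ be the buyer chosen. We have $S_j+\rho_j\le2\rho_j$, and each later buyer multiplies the running sum by at most $17nK$. Therefore

$$\frac{\delta}{4n}<\sum_i\rho_i\le2(17nK)^{n-1}\rho_j,$$

and so $\rho_j\ge4\theta$. Since $u^*_i-u_i\le4n\rho_i$, inequality (5) gives

$$u^*_j\ge u_j-\theta-4nKS_j\ge d_j+\rho_j-\frac{\rho_j}4-\frac{\rho_j}4=d_j+\frac{\rho_j}2.$$

After the update, the gap $u^*_j-d_j$ is thus still at least $\rho_j/4\ge\theta$. Before the update it was at most $4n\rho_j$, so it has been multiplied by at most $1-1/(16n)$. Gaps start at no more than 1. Hence each buyer is chosen at most $16n\ln(1/\theta)$ times. ∎

By Lemma 2, the ordering in Step 3 is safe for $u(m)$. Step 1 is carried out by solving the program of Lemma 3 and then finding prices as in Lemma 1(c). This proves:

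**Theorem 6.** *In a competition monotone market with a given trade-off bound $K$, Algorithm 4 finds $u(m)$ to within $\delta$ in $O(n^2\log(1/\delta)+n^3\log(nK))$ rounds. Each round requires exact solutions, with multipliers, of two concave programs over the set of allocations.*

Each guarantee is a sum of powers of two that are at least $\theta$, so it has $O(\log(1/\theta))$ bits.

## 5. The structure of piecewise-linear markets

A market is *piecewise linear* if each utility is given by a rational linear program,

$$U_i(y)=\max\{c_i\cdot w: G_iw\le H_iy+h_i\}.$$

This covers minima of affine functions, separable piecewise-linear functions, and maximum flows with $y$ as capacities. We call a rational object *short* if its encoding length is bounded by a fixed polynomial in that of the input.

Here $P$ is a polytope, and it is the projection of a polyhedron with a short description. The cone $D$ is also such a projection. Indeed, by LP duality its $i$th condition says that some $\pi\ge0$ has $\pi G_i=\lambda_ic_i$, $\pi H_i\le p$ and $\pi h_i\le\sigma_i$.

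We use the following standard facts (Schrijver, 1986). A nonempty polyhedron with a short description contains a short point. The vertices and facet inequalities of $P$ are short. If a face of $P$ maximizes a positive linear function, then it maximizes a short one. Every Pareto optimal point of a polytope maximizes a positive linear function.

Call a face $F$ of $P$ *efficient* if it contains a positive vector and its points maximize some positive linear function. By Lemma 1, the equilibrium utility vectors are exactly the points in the relative interiors of efficient faces. A triple that supports one point of the relative interior of $F$ supports all of $F$.

Say that $F$ *splits* if there are a partition of the buyers into *blocks* $B$, a vector $a>0$ and numbers $c_B$ such that

$$\operatorname{aff}F=\Big\{u:\ \sum_{i\in B}a_iu_i=c_B\ \text{ for every block }B\Big\}. \tag{6}$$

On such a face, utility is exchanged at fixed rates inside each block and not at all between blocks. The efficient faces of a polymatroid split, because they are cut out by chains of tight sets. The condition is closely related to the polybasic polyhedra of Fujishige et al. (2004).

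**Lemma 7.** *Let $F$ be an efficient face in a piecewise-linear competition monotone market. Then $F$ splits. Moreover, if $u_i$ is not constant on $F$, then $\sigma_i/\lambda_i$ is the same for all triples supporting $F$.*

**Proof.** Let $T$ be the linear space parallel to $F$. For a set $S$ of buyers, let $\xi_S$ denote the vector $\xi$ with its coordinates outside $S$ set to zero. The sets $S$ such that $\xi_S\in T$ for all $\xi\in T$ are closed under complement and intersection. Take the minimal nonempty ones as blocks.

Let $(\lambda,\sigma,p)$ and $(\lambda',\sigma',p')$ support $F$. For $v$ in the relative interior of $F$, put

$$b_i(v)=\lambda_iv_i-\sigma_i,\qquad b'_i(v)=\lambda'_iv_i-\sigma'_i,\qquad q_i(v)=b'_i(v)/b_i(v).$$

By Lemma 1, both $b(v)$ and $b'(v)$ are money vectors with equilibrium utilities $v$.

*We claim that $q_i(v)$ is the same for all $i$ in a block.* Suppose not. Scale the second triple so that no $q_i(v)$ equals 1 and the set $S=\{i:q_i(v)<1\}$ separates two members of a block. Let $w\in F$ be close to $v$, and let $c$ be the coordinatewise minimum of $b'(w)$ and $b(v)$. It agrees with $b'(w)$ on $S$ and with $b(v)$ on the complement $\bar S$. By (2),

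$$u(c)\ge w_S+v_{\bar S},$$

so $w_S+v_{\bar S}\in P$. Exchanging $v$ and $w$ gives $v_S+w_{\bar S}\in P$. The midpoint of these two points is $(v+w)/2\in F$, so both lie in $F$. Hence $(w-v)_S\in T$. As this holds for all $w\in F$ near $v$, the set $S$ is a union of blocks, a contradiction.

Now suppose that $u_i$ is not constant on $F$, and let $B$ be the block of $i$. Choose $\xi\in T$ supported in $B$ with $\xi_i>0$. Since $\lambda\cdot\xi=0$, some $j\in B$ has $\xi_j<0$. By the claim, $q_i(v+s\xi)$ and $q_j(v+s\xi)$ are the same rational function of $s$.

Each is a ratio of two affine functions. If they were not constant, the first would have its only pole at a negative $s$, and the second at a positive $s$. So they are constant. This means that $q_i(v)=\lambda'_i/\lambda_i$, or equivalently $\sigma'_i/\lambda'_i=\sigma_i/\lambda_i$.

In a block with at least two members no coordinate is constant on $F$, since such a coordinate would be a block by itself. Therefore $\lambda'$ is proportional to $\lambda$ on every block. By Lemma 1(c), the possible vectors $\lambda'$ include a nonempty open subset of $T^\perp$. So $T^\perp$ lies in the span of the vectors $\lambda_B$. Each $\lambda_B$ belongs to $T^\perp$ by the definition of blocks. This proves (6) with $a=\lambda$. ∎

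### 5.1. Rationality of equilibria

**Theorem 8.** *In a piecewise-linear competition monotone market with rational $m$, the vector $u(m)$ is rational and has polynomial encoding length.*

**Proof.** Let $u^*=u(m)$ lie in the relative interior of the face $F$. In (6) we may take $a$ to be short. The $c_B$ are then short too, as they can be evaluated at a vertex of $F$. Let $\Pi$ be the set of $(\lambda,\sigma,p,t)$ such that $(\lambda,\sigma,p)\in D$, $p\cdot\mathbf 1=\sum_im_i$, and for every block $B$,

$$\lambda_i=t_Ba_i\quad(i\in B),\qquad\sum_{i\in B}(m_i+\sigma_i)=t_Bc_B.$$

Since $\sigma\ge0$, every point of $\Pi$ has $t>0$. It therefore defines a vector $v$ by $v_i=(m_i+\sigma_i)/\lambda_i$. This vector lies in $\operatorname{aff}F$ and satisfies $\lambda\cdot v=\sum_i\sigma_i+p\cdot\mathbf 1$.

The triple of an equilibrium for $m$ gives a point of $\Pi$ with $v=u^*$. Nearby points of $\Pi$ have $v$ in the relative interior of $F$. By Lemma 1 such a $v$ is an equilibrium vector for $m$, so $v=u^*$. Thus the linear equations $m_i+\sigma_i=u^*_i\lambda_i$ hold on a neighborhood of a point in the convex set $\Pi$, and hence on all of $\Pi$. Evaluating them at a short point of $\Pi$ proves the theorem. ∎

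## 6. Algorithm for piecewise-linear markets

**Theorem 9.** *There is a polynomial time algorithm that, given a piecewise-linear competition monotone market and a rational money vector, computes an exact equilibrium allocation and prices.*

**Proof.** Every equilibrium vector maximizes a short positive linear function. So there is an explicit trade-off bound $K$ with $\log K$ polynomial in the input size.

Offers can be found by linear programming. Compute $r_i=\max\{t:d+te_i\in P\}$ for each $i$, where $e_i$ is the $i$th unit vector. These numbers are positive, by the invariant of Lemma 5. By convexity, $d+r/n\in P$. Let $u$ maximize $\sum_iu_i$ over the points of $P$ with $u\ge d+r/n$. It is positive and Pareto optimal, and hence an equilibrium vector. Any $v\in P$ with $v\ge d$ has $v-d\le r\le n(u-d)$, so $u$ is an offer. One more linear program finds a triple with $\lambda_i\ge1$ for all $i$ that supports $u$, and then $b_i=\lambda_iu_i-\sigma_i$.

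By Theorem 8, the coordinates of $u^*=u(m)$ have denominators at most some explicit short integer $Q$. Run Algorithm 4 with $\delta=1/(3Q^2)$. There are polynomially many rounds, and the guarantees stay short. Recover $u^*$ from the output by continued fractions.

Finally, use linear programming to find an allocation $x$ witnessing $u^*\in P$, and a triple in $D$ with

$$\lambda_iu^*_i-\sigma_i=m_i\ \text{ for all } i,\qquad p\cdot\mathbf 1=\sum_im_i.$$

Such a triple exists by Lemma 1(b). Any such triple has $\lambda>0$ and supports $u^*$. By Lemma 1(a), $(x,p)$ is an equilibrium for $m$. ∎

The last step verifies the answer. So if the algorithm is run on an arbitrary piecewise-linear market and stopped at its time bound, it either finds an equilibrium or correctly reports that the market is not competition monotone.

## 7. Algorithm for smooth markets

For an integer $L$, a market is *$L$-smooth* if every $U_i$ has an $L$-Lipschitz gradient, and each partial derivative $\partial_gU_i$ either vanishes identically or lies in $[1/L,L]$ on $[0,1]^k$. An oracle supplies values and gradients to any requested number of bits. On $[0,1]^k$ we have

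$$U_i(y)/L^2\le\nabla U_i(y)\cdot y\le U_i(y). \tag{7}$$

Concave programs can now be solved only approximately, whereas competition monotonicity concerns exact equilibria. We deal with this after two lemmas.

**Lemma 10.** *An $L$-smooth market has trade-off bound $L^{2n}$.*

**Proof.** An equilibrium allocation $x$ sells out every good that somebody values. It maximizes $\sum_i\lambda_iU_i(x_i)$ if and only if

$$\lambda_i\,\partial_gU_i(x_i)\ge\lambda_j\,\partial_gU_j(x_j)\quad\text{for all } i,j,g\text{ with }x_{ig}>0.$$

Take positive weights satisfying these conditions, and sort them. If two consecutive weights have ratio above $L^2$, scale down all weights above this gap until the ratio is $L^2$.

Only a condition with $i$ above the gap, $j$ below it and $\partial_gU_j(x_j)>0$ is at risk. For such a condition $\partial_gU_i(x_i)>0$, since the condition held before. So its left side is at least $\lambda_i/L\ge\lambda_jL$, and it still holds. Treat all gaps in this way. ∎

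The next lemma recovers prices and expenditures from any allocation with nearly the right utilities. An allocation is *full* if its bundles sum to $\mathbf 1$.

**Lemma 11.** *In an $L$-smooth market, let $(\lambda,\sigma,p)$ support $u$, and put $b_i=\lambda_iu_i-\sigma_i$. Let $N$ be at least $n$, $k$, $L$ and all the $\lambda_i$. Let $\tilde x$ be a full allocation with $|U_i(\tilde x_i)-u_i|\le\gamma$ for all $i$, where $0<\gamma\le1/n^2$. Then, with errors at most $2N^3\sqrt\gamma$,*

$$b_i\approx p\cdot\tilde x_i,\qquad b_i\approx\lambda_i\nabla U_i(\tilde x_i)\cdot\tilde x_i,\qquad p_g\approx\max_i\lambda_i\,\partial_gU_i(\tilde x_i).$$

**Proof.** The numbers $r_i=\sigma_i-\lambda_iU_i(\tilde x_i)+p\cdot\tilde x_i$ are nonnegative, and their sum is $\sum_i\lambda_i(u_i-U_i(\tilde x_i))\le N^2\gamma$. Since $p\cdot\tilde x_i-b_i=r_i+\lambda_i(U_i(\tilde x_i)-u_i)$, the first estimate holds with error $2N^2\gamma$.

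Suppose that $\|\xi\|^2\le k$ and $\tilde x_i+\sqrt\gamma\,\xi\ge0$. Moving from $\tilde x_i$ to this point raises $\lambda_iU_i(y)-p\cdot y$ by at most $r_i$. As the gradient is Lipschitz,

$$(\lambda_i\nabla U_i(\tilde x_i)-p)\cdot\xi\le\frac{r_i}{\sqrt\gamma}+\frac{\lambda_iLk\sqrt\gamma}{2}\le N^3\sqrt\gamma.$$

The choices $\xi=\pm\tilde x_i$ give the second estimate. For the third, take $\xi=e_g$ for every buyer, and $\xi=-e_g$ for a buyer with $\tilde x_{ig}\ge1/n$. ∎

**Theorem 12.** *Given an $L$-smooth competition monotone market, a rational money vector $m$ and $\epsilon\in(0,1)$, one can compute an allocation and prices with the following property. For some $m^\circ$ with $m/(1+\epsilon)\le m^\circ\le m$, their utilities, prices and expenditures are all within $\epsilon$ of those of an exact equilibrium for $m^\circ$. The running time is polynomial in $n$, $k$, $\log L$, $\log(1/\epsilon)$ and the encoding length of $m$.*

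**Proof.** We may assume that $\epsilon$ is a power of two. Near-ties among the ratios $b_i/m_i$ cannot be resolved at finite precision. We move the target slightly so that they do not matter.

*The target.* The continuous map $\mu\mapsto\big(m_i/(1+\epsilon u_i(\mu))\big)_i$ sends the box $[m/(1+\epsilon),m]$ to itself. By Brouwer's theorem it has a fixed point $m^\circ$. With $u^\circ=u(m^\circ)$,

$$m_i=m^\circ_i(1+\epsilon u^\circ_i),\qquad u^\circ_i\ge\alpha:=\frac{\min_jm_j}{2L\sum_jm_j}.$$

The algorithm does not know $m^\circ$. We run Algorithm 4 with $K=L^{2n}$, the offers of Lemma 3, and an accuracy $\delta$ fixed below.

*The ordering.* In Step 3, sort the buyers by estimates of

$$\kappa_i=\frac{b_i}{m_i}(1+\epsilon u_i)$$

that have relative error at most $\epsilon\theta/8$. We claim that this ordering is safe for $u^\circ$.

Inequality (5) is trivial unless $u_j>u^\circ_j+\theta$, so assume this. Apply Lemma 2 with $m^\circ$ in place of $m$, and let $i\in E_j$ contribute a nonzero term. Then $u_i<u^\circ_i$, and

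$$\kappa_i<\frac{b_i}{m^\circ_i}<\frac{b_j}{m^\circ_j}=\kappa_j\,\frac{1+\epsilon u^\circ_j}{1+\epsilon u_j}\le\kappa_j\Big(1-\frac{\epsilon\theta}2\Big).$$

So $i$ is placed before $j$. This proves the claim, and Lemma 5 applies with target $u^\circ$.

*One round.* Put $\tau=\min(\theta,\alpha)/n$. By Lemma 5 and (4), the offer satisfies $u_i-d_i\ge\tau$. Let $\psi$ be the logarithm on $[\tau/2,\infty)$, continued to the left by its tangent line. The concave function $\sum_i\psi(v_i-d_i)$ agrees with the objective of Lemma 3 within distance $\tau/2$ of $u$, and is 1-strongly concave on that part of $P$. Hence $u$ maximizes it over $P$. Moreover, for $\gamma\le\tau/2$, any point of $P$ whose value is within $\gamma^2/4$ of the maximum lies within distance $\gamma$ of $u$.

The function $\sum_i\psi(U_i(x_i)-d_i)$ is concave on the product of simplices formed by the full allocations. Its Lipschitz constant is polynomial in $n$, $k$, $L$ and $1/\tau$. So the ellipsoid method (Grötschel et al., 1988) finds a full allocation $\tilde x$ with utilities within $\gamma$ of $u$, in time polynomial in $n$, $k$, $\log L$ and $\log(1/\gamma)$.

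From $\tilde x$ we estimate $\lambda_i=1/(u_i-d_i)\in[1,1/\tau]$. We then estimate $p$ and $b$ by the third and first parts of Lemma 11. If $x$ is an exact allocation for $u$, then $b_i=\lambda_i\nabla U_i(x_i)\cdot x_i\ge\tau/L^2$ by (7). Hence a value of $\gamma\le\delta$ with $1/\gamma$ polynomial in $n$, $k$, $L$, $1/\epsilon$ and $1/\tau$ gives the relative precision needed for $\rho$ and $\kappa$.

*The output.* When the auction halts, the last allocation $\tilde x$ has utilities within $2\delta$ of $u^\circ$. These give an estimate of $m^\circ_i=m_i/(1+\epsilon u^\circ_i)$.

Apply Lemma 11 to $\tilde x$ and the triple $(\lambda^\circ,\sigma^\circ,p^\circ)$ of an equilibrium for $m^\circ$. By (7), $\lambda^\circ_i\le m_iL^2/\alpha$, and $\nabla U_i(\tilde x_i)\cdot\tilde x_i\ge\alpha/(2L^2)$ once $\delta\le\alpha/4$. So the second part of the lemma yields an estimate of $\lambda^\circ$. The third then yields an estimate $\tilde p$ of $p^\circ$. The first shows that $\tilde p\cdot\tilde x_i$ is close to $m^\circ_i$.

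All errors are at most $\sqrt\delta$ times a polynomial in $n$, $k$, $L$, $1/\alpha$ and $\max_im_i$. Choose $\delta$ to make them at most $\epsilon$, and output $(\tilde x,\tilde p)$. Then $\log(1/\delta)$, $\log(1/\theta)$ and $\log(1/\gamma)$ are all polynomially bounded. ∎

## 8. Competition monotonicity and Eisenberg–Gale markets

We return to piecewise-linear markets and determine which of them are competition monotone.

**Theorem 13.** *A piecewise-linear market is competition monotone if and only if both of the following hold.*

(i) *Every efficient face of $P$ splits.*

(ii) *There are continuous, strictly increasing, piecewise-linear functions $f_i$ with $f_i(0)=0$ such that, for every $m$, the function $W_m(u)=\sum_im_i\log f_i(u_i)$ has a unique maximizer over $P$, and this maximizer is the only equilibrium utility vector for $m$.*

By Lemma 1(a), condition (ii) makes every allocation maximizing $W_m$ an equilibrium allocation. This is the defining property of an Eisenberg–Gale market in Jain and Vazirani (2010). For homogeneous utilities, (ii) holds with each $f_i$ the identity (Eisenberg, 1961), so (i) alone is the criterion.

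We first construct the $f_i$. The *breakpoints* of buyer $i$ are the $i$th coordinates of the vertices of $P$.

**Lemma 14.** *Suppose the market is piecewise linear and competition monotone. Let $I=(c_0,c_1)$ be an interval between consecutive breakpoints of buyer $i$. There is a number $\beta_I\ge0$ such that $\sigma_i/\lambda_i=\beta_I$ for every triple that supports a positive vector $u$ with $u_i\in I$. It satisfies $\beta_I<c_0$ if $c_0>0$, and $\beta_I=0$ if $c_0=0$.*

**Proof.** Let $O$ be the open set of money vectors $m$ with $u_i(m)\in I$. If it is empty, put $\beta_I=0$.

Otherwise take $m\in O$, and let $u(m)$ lie in the relative interior of the face $F$. The range of $u_i$ on $F$ is an interval whose ends are breakpoints, so it contains $[c_0,c_1]$. By Lemma 7, all triples supporting $u(m)$ have the same ratio $\sigma_i/\lambda_i$; call it $\beta(m)$. For $m'$ near $m$, every face containing $u(m')$ contains $u(m)$. So a triple supporting $u(m')$ also supports $u(m)$. Hence $\beta$ is locally constant on $O$.

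Next we show that $O$ is connected. Fix $\hat m\in O$, and give the buyers other than $i$ arbitrary positive amounts of money. By (2), $u_i$ is nondecreasing in $m_i$. Also by (2), it is at most $u_i(\hat m)$ when $m_i$ is small, and at least $u_i(\hat m)$ when $m_i$ is large. By continuity, the values of $m_i$ that give a point of $O$ form a nonempty interval. An open set with nonempty connected fibers over a connected base is connected. So $\beta$ is a constant $\beta_I\ge0$.

Finally, Lemma 1(a), applied to the points of $F$, gives $\beta_I<c$ for every positive $c\in[c_0,c_1]$. ∎

**Proof of Theorem 13.** We begin with an observation used in both directions. In either direction, $u(m)$ is unique, hence continuous, and by Lemma 1 its graph is semialgebraic. A continuous semialgebraic function of one variable is continuously differentiable outside a finite set, and a semialgebraic subset of the line is a finite union of points and intervals (Bochnak et al., 1998).

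Fix a finite set of *marked* values for each buyer, and let $m(s)$ move along a line segment. Apart from finitely many points, the segment divides into finitely many open intervals, which we call *phases*, with these properties:

- $v(s)=u(m(s))$ is continuously differentiable and stays in the relative interior of one face $F$;
- each $v_i(s)$ either stays at one marked value or avoids all marked values.

In the latter case we call $i$ *free*. If $F$ splits, write $B^\circ$ for the set of free members of a block $B$. By (6), $\sum_{i\in B^\circ}a_iv_i$ is constant during the phase.

Suppose there are constants $\beta_i<v_i$ such that, at each $s$, the ratio $m_i(s)/\big(a_i(v_i-\beta_i)\big)$ is the same for all $i\in B^\circ$. Then, for a constant $R_B>0$,

$$a_i\big(v_i(s)-\beta_i\big)=R_B\,\frac{m_i(s)}{\sum_{j\in B^\circ}m_j(s)}\qquad(i\in B^\circ). \tag{8}$$

*Sufficiency.* Mark the kinks of the $f_i$, and raise the money of one buyer. During a phase, each free buyer stays on a single linear piece of $f_i$, which is a positive multiple of $v_i-\beta_i$ for some constant $\beta_i$.

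For $i,j\in B^\circ$, the direction $e_i/a_i-e_j/a_j$ is parallel to $F$, so the derivative of $W_{m(s)}$ in this direction vanishes. This is the hypothesis of (8). By (8), no other free buyer's utility rises, and the remaining utilities are constant. Continuity extends this to the whole segment.

*Necessity.* Condition (i) is Lemma 7. On each interval $I$ between consecutive breakpoints, let $f_i(c)$ be a positive multiple of $c-\beta_I$. By Lemma 14, the multiples can be chosen from left to right so that $f_i$ is continuous. Then $f_i$ is strictly increasing and $f_i(0)=0$. Extend it linearly beyond the last breakpoint.

Let $w$ maximize $W_m$ over $P$. It is positive and Pareto optimal, so $w=u(m')$ for some $m'$. Put $\Delta=m-m'$ and $m(s)=m'+s\Delta$ for $0\le s\le1$, and mark the breakpoints.

During a phase, Lemmas 1 and 14 give $m_i(s)=\lambda_i(v_i-\beta_i)$ for each free $i$, where $\beta_i$ is the constant of her interval. On each block, $\lambda$ is proportional to $a$. So (8) holds. Let $\eta_i$ be the derivative of $\log f_i(v_i(s))$. It is zero unless $i$ is free, and for $i\in B^\circ$,

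$$\eta_i=\frac{\Delta_i}{m_i(s)}-\frac{\sum_{j\in B^\circ}\Delta_j}{\sum_{j\in B^\circ}m_j(s)}.$$

It follows that $\sum_{i\in B^\circ}m_i(s)\eta_i=0$ and $\sum_{i\in B^\circ}\Delta_i\eta_i=\sum_{i\in B^\circ}m_i(s)\eta_i^2$. Since $m=m(s)+(1-s)\Delta$,

$$\frac{d}{ds}W_m(v(s))=\sum_im_i\eta_i=(1-s)\sum_im_i(s)\,\eta_i^2\ge0.$$

But $v(0)=w$ is a maximizer. So $\eta$ vanishes in every phase, $v$ is constant, and $w=u(m)$. ∎

## 9. The resulting picture

Two examples locate the class relative to the earlier ones. For readability we drop the normalization of supplies and utilities.

**Example 15.** We give competition monotone markets, both piecewise linear and smooth, that violate (1). There are $n$ units of a shared good $y$. Each buyer $i<n$ also values two goods $z$ and $w$ of her own. These are in unit supply, and nobody else values them. Let $h$ be an even convex function with $h(0)=0$ and slopes in $[-1/8,1/8]$. Put

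$$U_i=y+z+w-h(z-3y+2)-h(w-y)+h(2)\quad(i<n),\qquad U_n=y.$$

In equilibrium, a buyer $i<n$ holds $(y_i,1,1)$. Her three prices are proportional to $(1+3\mu+\nu,\,1-\mu,\,1-\nu)$, where $\mu$ and $\nu$ are subgradients of $h$ at $3-3y_i$ and $1-y_i$. Therefore

$$\frac{m_i}{p_y}=y_i+\frac{2-\mu-\nu}{1+3\mu+\nu}\quad(i<n),\qquad\frac{m_n}{p_y}=y_n.$$

Each right side is strictly increasing in $y_i$, however the subgradients are chosen. Compare equilibria for $m$ and for $m'\ge m$. If $p_y$ fell, no $y_i$ would fall and $y_n$ would rise, which is impossible. So $p_y$ does not fall, and no buyer with unchanged money gains. The case $m'=m$ gives uniqueness. Thus the market is competition monotone.

Take $h(t)=|t|/8$ and $m=(3,\dots,3,1)$. In every equilibrium $y_i=1$ and $p^*_y=1$, and buyer $i$'s own goods have prices $1+a_i$ and $1-a_i$ for some $a_i$. Let $\bar a$ be the average of the $a_i$.

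For small $a$ and $s$, consider the prices $p_y=1+(n-1)s$, and $(1+a,\ 1-a-ns)$ for each pair of own goods. The supply is then worth the total money. Each buyer $i<n$ faces prices in the interior of the cone of her supergradients along the line $(1,1,1)+t(1,3,1)$. Her unique demand is the point of this line with $t=s/(5+2a-s)$. Hence

$$p^*\cdot Z(p)=(n-1)\,s\left[\frac{5+2\bar a}{5+2a-s}-\frac1{1+(n-1)s}\right].$$

Choose a small $a\ne\bar a$, and then a much smaller $s$ with the sign of $a-\bar a$. The expression is negative. So every equilibrium violates (1).

For a smooth example, take $h(t)=(\sqrt{t^2+\zeta^2}-\zeta)/8$ with $\zeta>0$. For the same $m$, all equilibrium prices now equal 1. As $\zeta\to0$, demand at the prices $p$ chosen for $\bar a=0$ converges to the demand computed above. So (1) fails for small $\zeta$.

**Example 16.** A smooth competition monotone market need not have the Eisenberg–Gale form. Take unit supplies of two goods $y$ and $z$, with $U_1=\log(1+y)+z$, $U_2=y$ and $U_3=z$.

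Buyer 1's expenditure $s$ on the first good is $p_z-p_y$, truncated to $[0,m_1]$. In equilibrium $p_y=m_2+s$ and $p_z=m_1+m_3-s$. So $s$ equals $(m_1+m_3-m_2)/3$, truncated to $[0,m_1]$. Both prices are nondecreasing in every $m_i$, and hence the market is competition monotone.

For $y,z\in(0,1)$, the vector $u=(\log(1+y)+z,\ 1-y,\ 1-z)$ is the equilibrium vector for

$$m=\Big(\frac y{1+y}+z,\ \frac{1-y}{1+y},\ 1-z\Big).$$

Suppose it always maximized $W_m$, for some piecewise continuously differentiable $f_i$ with positive derivatives. Write $\phi_i=f_i'/f_i$. On an open rectangle of pairs $(y,z)$, stationarity would give

$$m_1\phi_1(u_1)=(1-y)\,\phi_2(1-y)=(1-z)\,\phi_3(1-z).$$

The common value must be constant, so $m_1$ would be a function of $u_1$. This is false, since their gradients in $(y,z)$ are not parallel.

Placing this market beside the smooth market of Example 15 gives a market that is covered by Theorem 12, violates (1), and admits no such functions $f_i$.

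## 10. Discussion

Competition monotonicity is a statement about who gains and who loses. For piecewise-linear markets we have seen that it forces the other properties one would hope for: an Eisenberg–Gale objective, rational equilibria and a polynomial time algorithm. For $L$-smooth markets the objective can disappear, but the algorithm remains, in approximate form.

Our algorithms are weakly polynomial and use general convex programming. They do not replace the combinatorial, strongly polynomial algorithms known for linear and SUA markets. Is there a strongly polynomial algorithm under the hypotheses of Theorem 9?

For utilities that are neither smooth nor piecewise linear, Theorem 6 needs a trade-off bound and exact solutions of concave programs. We do not know whether a value oracle suffices.

Finally, (2) implies that more money never hurts the buyer who receives it. It would be interesting to know the complexity of computing equilibria under this weaker promise.
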